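# How Many Eigenvectors Point to Novelty?

Claude

*Autonomous unpublished manuscript*

## Abstract

The source Laplacian turns novelty into exploration policies: an eigenvector leads the agent to a novel state whenever the real part of its eigenvalue is below the sink weight. We ask how many eigenvalues pass this test. With $k$ novel states, an undirected graph has at most $k$. A directed graph on $n$ states can have $n-4$, all real, with only two novel states. We determine the largest possible count, averaged over the sink weight, up to logarithmic factors. For random walks on directed graphs it is $\sqrt{kn}$, uniformly in $k$. For arbitrary transition matrices and fixed $k$, it is $\sqrt n$ when $k\le3$ and $n^{1-1/(k-1)}$ when $k\ge4$.

## 1 Introduction

Laplacian eigenvectors are a standard source of exploration options in reinforcement learning [2, 3]. Theophilou and Şimşek [1] aim these options at novel states by adding a diagonal weight to the Laplacian. In the basic form of their construction, $k$ novel states, the *sources*, have weight zero. The remaining states, the *sinks*, have weight $\mu>0$. If an eigenvalue has real part below $\mu$, then climbing the magnitude of its eigenvector leads to a source. We call such an eigenvalue *certified*.

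All certified options share the same $k$ possible destinations, so one might expect about $k$ certified eigenvalues. In an undirected graph there are indeed at most $k$. The construction is designed for directed graphs, however, and there the variational argument behind this bound is unavailable. How many eigenvalues can $k$ novel states certify?

The count can be very large for a finely tuned weight, and it equals $k$ for every $\mu>2$. We therefore study its average over $0<\mu<2$. The table gives the largest possible average on $n$ states, up to logarithmic factors.

| Transition matrix | Sources | Average count |
|---|---|---|
| Random walk on a directed graph | any $k<n$ | $\sqrt{kn}$ |
| Arbitrary | $k=1,2,3$ | $n^{1/2}$ |
| Arbitrary | $k=4$ | $n^{2/3}$ |
| Arbitrary | fixed $k\ge5$ | $n^{1-1/(k-1)}$ |

Two mechanisms produce the surplus. Circulation around long cycles creates complex certified eigenvalues and gives the square root. Widely separated holding times create real ones, and they dominate from the fourth source onward. Our upper bounds show that no environment does substantially better than these two.

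## 2 Preliminaries

Let $P$ be an irreducible row-stochastic matrix on $n$ states, and let $L=I-P$. We call $P$ a *random-walk matrix* if each row is uniform on the out-neighbors of a state in a directed graph. Let $T$ be the set of sources, with $1\le |T|=k<n$, and let $S$ be the set of sinks. Write $I_S$ and $I_T$ for their diagonal indicator matrices. The *source Laplacian* is $L_\mu=L+\mu I_S$. Counting algebraic multiplicities, define
$$N(\mu)=\#\{\lambda\in\operatorname{spec}L_\mu:\Re\lambda<\mu\},\qquad \bar N=\frac12\int_0^2N(\mu)\,d\mu .$$

Suppose that $L_\mu f=\lambda f$ with $\Re\lambda<\mu$. At a sink $u$ we have $(1+\mu-\lambda)f_u=\sum_vP_{uv}f_v$. If $f_u\ne0$, some out-neighbor therefore has larger magnitude. This is the guarantee of [1].

Let $\pi$ be the stationary distribution. For vectors and matrices indexed by states, norms, adjoints and singular values refer to $\langle f,g\rangle=\sum_u\pi_uf_u\overline{g_u}$. Put $A=I-P_{SS}$. Its eigenvalues have positive real part. Since $P$ is a contraction, $\Re\langle Lf,f\rangle\ge0$, and $\|(s+A)^{-1}\|\le1/\Re s$ for $\Re s>0$.

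Set $s=\mu-\lambda$. Certified eigenvalues correspond to the zeros in $\Re s>0$ of
$$\chi_\mu(s)=\det(s+L-\mu I_T)=\det(s+A)\,\varphi_\mu(s),$$
where, by the Schur complement formula,
$$\varphi_\mu(s)=\det\big(s+1-\mu-M(s)\big),\qquad M(s)=P_{TT}+P_{TS}(s+A)^{-1}P_{ST}.$$
Because $e^{-tA}$ is entrywise nonnegative, $M_{uv}(s)=\int e^{-st}\,d\sigma_{uv}(t)$ for nonnegative measures $\sigma_{uv}$ on $[0,\infty)$. The matrix $M(0)$ is the transition matrix of the chain watched on $T$, and it preserves $\pi|_T$. Hence $|M_{uv}(s)|\le M_{uv}(0)$ and $\|M(s)\|\le1$ for $\Re s\ge0$.

We use two standard tools. By *Jensen's formula*, a holomorphic function $g$ bounded by $K$ on $|s-s_0|\le\rho$ has at most $j^{-1}\log_2(K/|g(s_0)|)$ zeros in $|s-s_0|\le2^{-j}\rho$. Second, $\varphi_\mu(s_0)$ is, up to sign, a monic polynomial of degree $k$ in $\mu$. Factoring it gives, for measurable $\Sigma\subseteq[0,2]$,
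$$\int_\Sigma\log\frac1{|\varphi_\mu(s_0)|}\,d\mu\le k|\Sigma|\log\frac{2e}{|\Sigma|}.\tag{1}$$

Throughout, $h=\log_2(2n)$ and $\theta_0=10^{-3}$. The letter $C$ denotes absolute constants, and $C_k$ denotes constants depending only on $k$.

## 3 Certified Eigenvalues at One Scale

Theorem 3.1 disposes of the easy cases. Theorem 3.2 limits the number of nearly undamped oscillations among the sinks. Theorem 3.3 uses that number to count certified eigenvalues at a given distance from $\mu$.

**Theorem 3.1** (Reversible chains and strong sinks). If $P$ is reversible, then $N(\mu)\le k$. For any $P$, $N(\mu)=k$ when $\mu>2$, and every certified eigenvalue satisfies $|\mu-\lambda|\le2$ when $\mu\le2$.

*Proof.* In the reversible case, $L_\mu$ is self-adjoint, and its Rayleigh quotient is at least $\mu$ on vectors supported in $S$. The min–max principle gives the first claim.

In general, the Gershgorin discs of the sources lie in $|\lambda-1|\le1$. Those of the sinks lie in $|\lambda-1-\mu|\le1$, which contains no certified eigenvalue. This gives the last claim. For $\mu>2$ the two discs are disjoint, so the first contains exactly $k$ eigenvalues, all certified. ∎

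From now on $\mu\le2$. For an integer $\ell\ge0$, let $N_\ell(\mu)$ count the zeros of $\chi_\mu$ at *scale* $\ell$, meaning that $\Re s>0$ and $2^{-\ell}<|s|\le2^{1-\ell}$. Then $N=\sum_\ell N_\ell$.

For $0<\theta\le\theta_0$ and $\omega>0$, let $r(\omega,\theta)$ be the number of singular values of $A-i\omega$ that are at most $\theta\omega$. The *resonance count* $r_\ell(\theta)$ is the sum of $r(\omega,\theta)$ over the grid
$$\omega\in e^{(\theta/100)\mathbb Z}\cap[2^{-\ell-1},2^{2-\ell}].$$

**Theorem 3.2** (All scales share one budget). We have $\sum_{\ell\ge0}r_\ell(\theta)\le Cn\theta$. Moreover, if $U\subseteq S$, $\|(A_{UU})^{-1}\|\le\tau$, and $2^{2-b}\le(\theta/6\tau)^2$, then
$$\sum_{\ell\ge b}r_\ell(\theta)\le C(n-|U|)\theta .$$

The proof is in Appendix A.

**Theorem 3.3** (Count at one scale). For every $\ell\ge0$, $0<\theta\le\theta_0$, and measurable $\Sigma\subseteq[0,2]$,
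$$\int_\Sigma N_\ell(\mu)\,d\mu\le C|\Sigma|\left(r_\ell(\theta)+\frac k\theta\log\frac{2e}{|\Sigma|}\right).$$

*Proof.* By conjugation, it suffices to count zeros $s=x-iy$ with $y\ge0$. Put $\eta=\theta/100$.

*Away from the imaginary axis.* The part of scale $\ell$ with $x>\eta y$ can be covered by $O(1/\theta)$ discs $|s-s_0|\le\Re s_0/4$ centered in that part. Indeed, the points with $x$ comparable to $2^{-\ell-j}$ need $O(2^j)$ discs, and $2^j=O(1/\theta)$. On each doubled disc, $\det(s+A)\ne0$ and $|\varphi_\mu|\le5^k$. Each disc thus contains at most $Ck+\log_2(1/|\varphi_\mu(s_0)|)$ zeros.

*Near the imaginary axis.* For a grid point $\omega$, put $\rho=\eta\omega$ and $s_0=\rho-i\omega$. The $O(1/\theta)$ discs $|s-s_0|\le2\rho$ cover the part with $x\le\eta y$, as one sees by choosing $\omega\in[y,e^\eta y)$.

Fix one such disc, and write $R=(s_0+A)^{-1}$ and $r=r(\omega,\theta)$. For $z\in\mathbb C^T$, let $f$ equal $z$ on $T$ and $RP_{ST}z$ on $S$. Then
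$$0\le\Re\langle Lf,f\rangle=\Re\langle(I-M(s_0))z,z\rangle-\rho\|RP_{ST}z\|^2 .$$
This inequality, and the same one for the time-reversed chain at $\overline{s_0}$, give
$$\|RP_{ST}\|,\ \|P_{TS}R\|\le\sqrt{2/\rho}.\tag{2}$$

Multiply $s_0+t+L-\mu I_T$ on the left by $\begin{pmatrix}I&P_{TS}R\\0&R\end{pmatrix}$ and on the right by $\begin{pmatrix}I&0\\RP_{ST}&I\end{pmatrix}$. Then conjugate by $\operatorname{diag}(I,\rho^{1/2}I)$. We obtain $\chi_\mu(s_0+t)=\det(s_0+A)\det Z(t)$, where
$$Z(t)=\begin{pmatrix}s_0+t+1-\mu-M(s_0)+tP_{TS}R^2P_{ST}&t\rho^{-1/2}P_{TS}R\\ t\rho^{1/2}R^2P_{ST}&I+tR\end{pmatrix}.$$
By (2) and $\|R\|\le1/\rho$, we have $\|Z(t)\|\le C$ for $|t|\le4\rho$.

All but at most $r$ singular values of $s_0+A$ exceed $99\rho$. So $R=R_1+R_2$, with $\operatorname{rank}R_1\le r$ and $\|R_2\|\le1/(99\rho)$. Put $Z_0(t)=\operatorname{diag}(I,I+tR_2)$. For $|t|\le4\rho$, the matrix $Z_0^{-1}Z-I$ has norm at most $C$ and rank at most $2k+r$.

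Consequently $g=\det(Z_0^{-1}Z)$ satisfies $|g|\le C^{k+r}$ on this disc. It has the same zeros there as $\chi_\mu(s_0+t)$, and $g(0)=\varphi_\mu(s_0)$. The disc $|t|\le2\rho$ therefore contains at most $C(k+r)+\log_2(1/|\varphi_\mu(s_0)|)$ zeros.

Sum over both families of discs and integrate using (1). ∎

## 4 Counting Across Scales

We now prove the two upper bounds. For random-walk matrices, a determinant estimate shows that few states matter at very small scales. For general matrices we show instead that most scales contribute only for a small set of weights.

**Theorem 4.1** (Random walks on directed graphs). If $P$ is a random-walk matrix, then
$$\bar N\le C\sqrt{kn}\,\log^{3/2}(2n).$$

*Proof.* Multiplying each row of $A$ by the out-degree gives an integer matrix with positive determinant. Hence $\det A\ge n^{-n}$. Put $m=\lceil\sqrt{nh/k}\,\rceil\le n$ and $b_0=\lceil40h\rceil$.

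*Scales $\ell>m$.* On the unit disc $|\chi_\mu|\le5^n$, while $|\chi_\mu(0)|\ge n^{-n}|\varphi_\mu(0)|$. By Jensen's formula and (1), these scales contribute at most $Cnh/m\le C\sqrt{knh}$ to $\bar N$.

*Scales $\ell<b_0$.* Apply Theorems 3.2 and 3.3 with $\Sigma=[0,2]$ and $\theta=\theta_0\sqrt{k/n}$. The contribution is at most $C(n\theta+kh/\theta)\le Ch\sqrt{kn}$.

*The remaining scales.* These are covered by at most $h$ blocks $b\le\ell<2b$ with $b_0\le b\le m$. Fix a block.

Starting from $U=S$, delete a state $u$ from $U$ whenever $((A_{UU})^{-1})_{uu}>2^{b/4}$. By Cramer's rule, each deletion multiplies $\det A_{UU}$ by more than $2^{b/4}$. This determinant starts at or above $n^{-n}$ and never exceeds $2^n$. When the process stops, therefore,
$$n-|U|\le k+4nh/b .$$

The matrix $G=(A_{UU})^{-1}$ counts expected visits before leaving $U$, so $0\le G_{uv}\le G_{vv}\le2^{b/4}$. Its adjoint is the corresponding matrix for the reversed chain and has the same diagonal. Both have row sums at most $\tau=n2^{b/4}$, so the Schur test gives $\|G\|\le\tau$.

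Take $\theta=\theta_0b/m\ge\theta_0/n$. Since $2^{b/2}\ge(2n)^{20}$, the condition $2^{2-b}\le(\theta/6\tau)^2$ holds. By Theorems 3.2 and 3.3, the block contributes at most
$$C\big((k+nh/b)\theta+kb/\theta\big)\le C(k+nh/m+km)\le C\sqrt{knh}.$$
Summing over the blocks completes the proof. ∎

For general matrices, put
$$\beta=\frac1{\max\{2,k-1\}}.$$
The next lemma is proved in Appendix B.

**Lemma 4.2** (Weights that contribute at each scale). There are a set $\mathcal A$ of at most $C_knh$ scales and numbers $\varepsilon_\ell\in[1/n,1]$, with $\sum_{\ell\in\mathcal A}\varepsilon_\ell\le C_kh^2$, such that:

1. The scales outside $\mathcal A$ together contribute at most $C_k$ to $\bar N$.
2. For $\ell\in\mathcal A$, $N_\ell$ vanishes outside a set $\Sigma_\ell\subseteq[0,2]$ of measure at most $C_k\varepsilon_\ell^\beta$.

**Theorem 4.3** (Arbitrary transition matrices). For every irreducible stochastic $P$,
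$$\bar N\le C_k\,n^{1-\beta}\log^{5/2}(2n).$$

*Proof.* For $\ell\in\mathcal A$, let $\theta_\ell$ be the largest $\theta\in\{\theta_0,\theta_0/2,\theta_0/4,\dots\}$ with $r_\ell(\theta)\le1/\theta$. It exists by Theorem 3.2.

If $\theta_\ell=\theta<\theta_0$, then $r_\ell(2\theta)>1/(2\theta)$. By Theorem 3.2, this happens for at most $Cn\theta^2$ scales. In particular, only $O(h)$ values of $\theta$ occur. Including the scales with $\theta_\ell=\theta_0$, we obtain
$$\sum_{\ell\in\mathcal A}\theta_\ell^{-2}\le C_knh .$$

Apply Theorem 3.3 with $\Sigma_\ell$ and $\theta_\ell$. Since $x\log(2e/x)$ increases on $(0,2]$ and $\varepsilon_\ell\ge1/n$, we get $\int_0^2N_\ell\,d\mu\le C_kh\,\varepsilon_\ell^\beta/\theta_\ell$. As $2\beta\le1$, Cauchy–Schwarz and concavity give
$$\sum_{\ell\in\mathcal A}\frac{\varepsilon_\ell^\beta}{\theta_\ell}\le\Big(\sum_{\mathcal A}\theta_\ell^{-2}\Big)^{1/2}|\mathcal A|^{1/2-\beta}\Big(\sum_{\mathcal A}\varepsilon_\ell\Big)^\beta\le C_kn^{1-\beta}h^{1+\beta}.$$
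Multiply by $C_kh$ and add the scales outside $\mathcal A$. ∎

## 5 Related Work

The source Laplacian and its ascent guarantee are due to Theophilou and Şimşek [1], who build on Steinerberger [4]. They use a Schur complement to bound the imaginary parts of small eigenvalues, but they do not count certified ones. We know of no earlier sublinear bound on $\bar N$ for general directed graphs. The self-adjoint theory does not transfer: Bögli and Petpradittha [5] show that a natural bound on half-plane eigenvalue counts fails for non-self-adjoint operators with any constant. Applying Jensen-type formulas to perturbation determinants is an established method [6]. The strong effect of one impurity on a directed ring is known for the Hatano–Nelson model [7, 8], and our cycle example is an instance of it.

Dmitriev and Dynkin [9] confined the eigenvalues of a Markov generator to a sector, and recent refinements use cycle affinities and winding numbers [10, 11]. These results locate eigenvalues of the unweighted generator. Appendix A borrows the use of cycle decompositions with an area inequality from [10]. Its counting step follows the spectral embedding argument of [13], and its first lemma can be read as a statement about matrix phases [12]. The estimate on a triangular matrix there comes from the theory of Volterra operators [14]. Appendix B refines the classical perturbation exponent $1/k$ [15] in the case of positive matrices. Our second example uses Brauer's observation that adding $\mathbf 1v^\top$ to a matrix with constant row sums moves only one eigenvalue [16].

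## 6 Extremal Environments

Two families show that the upper bounds are sharp up to logarithmic factors.

**Theorem 6.1** (Directed cycle). On the directed $n$-cycle, with any $k$ sources, $N(\mu)\ge\sqrt{kn}/40$ for all $\mu\in[1/2,1]$. Hence $\bar N\ge\sqrt{kn}/160$.

*Proof.* Here $\chi_\mu=q-1$, where $q(s)=(1+s)^{n-k}(1+s-\mu)^k$. Let $y_0=\frac12\sqrt{k/n}$. For $|y|\le y_0$,
$$|q(iy)|^2\le e^{ny^2}(\tfrac14+y^2)^k\le e^{k/4}2^{-k}<1 .$$
The modulus $|q(x+iy)|$ increases strictly with $x\ge0$ and exceeds $1$ at $x=1$. So there is a continuous even function $x(y)\in(0,1)$ with $|q(x(y)+iy)|=1$.

Along this curve, $(n-k)\arg(1+s)+k\arg(1+s-\mu)$ is continuous and odd in $y$. At $y_0$ it is at least $n\arctan(y_0/2)\ge\sqrt{kn}/6$. It therefore attains at least $\sqrt{kn}/(12\pi)$ distinct multiples of $2\pi$. Each gives a zero of $\chi_\mu$ with positive real part. ∎

**Theorem 6.2** (Separated holding times). Let $k\ge2$, $n\ge k+2$, and $\eta=\frac18(3n)^{-1/(k-1)}$. There is an irreducible $P$ with $k$ sources such that $L_\mu$ has at least $n-k-2$ distinct real certified eigenvalues for every $\mu\in[1-2\eta,1-\eta]$.

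*Proof.* Put $m=n-k$ and $m'=2\lfloor m/2\rfloor$. Number the sources $1,\dots,k$ and, separately, the sinks $1,\dots,m$. Let $c_j=(-1)^{j+1}$ for $j\le m'$, and let $c_m=0$ if $m$ is odd. For large $Q$, put $q_j=Q^{-j}$ and define the transitions as follows.

- With probability $1/2$, source $u<k$ moves to source $u+1$, and source $k$ stays in place.
- Source $k-1$ moves to sink $j$ with probability $(1+c_j)/(2m)$. Every other source does so with probability $1/(2m)$.
- Sink $j$ moves to source $1$ with probability $q_j$ and otherwise stays in place.

This matrix is stochastic and irreducible. We have $M(s)=P_{TT}+\frac12\big(\xi(s)\mathbf 1+\psi(s)e_{k-1}\big)e_1^\top$, where
$$\xi(s)=\frac1m\sum_j\frac{q_j}{s+q_j},\qquad\psi(s)=\frac1m\sum_j\frac{c_jq_j}{s+q_j}.$$
Write $y=s+1-\mu$. The determinant formula for a rank-one update gives
$$\varphi_\mu(s)=y^{k-1}\Big(y-\frac12\Big)\left[1+\frac{\xi(s)}{1-2y}-\frac{\psi(s)}{(2y)^{k-1}}\right].$$

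Evaluate at $s_j=Q^{-j-1/2}$, for $1\le j\le m'$, and let $Q\to\infty$. Then $y\to1-\mu\in[\eta,2\eta]$ and $\xi(s_j)\to j/m$. Also $\psi(s_j)$ tends to $1/m$ for odd $j$ and to $0$ for even $j$.

Since $4\eta\le1/2$ and $(4\eta)^{k-1}\le1/(6n)$, the limit of the bracket is at least $1$ for even $j$ and at most $-3$ for odd $j$. The convergence is uniform in $\mu$. For one sufficiently large $Q$, therefore, $\varphi_\mu$ has at least $m'-1\ge n-k-2$ positive zeros for every $\mu$ in the interval. ∎

Theorem 6.1 matches Theorem 4.1 for all $k$, and it matches Theorem 4.3 for $k\le3$. For fixed $k\ge4$, Theorem 6.2 gives $\bar N\ge(n-k-2)\eta/2$, which has order $n^{1-1/(k-1)}$. This proves every entry of the table in Section 1.

**Remark 6.1.** With $k=2$, Theorem 6.2 gives $n-4$ real certified eigenvalues, so the averaging in Theorem 4.3 cannot be dropped. With $k\ge1+\log_2(3n)$, the interval of weights has length at least $1/16$. Logarithmically many novel states can thus certify almost the entire spectrum without fine tuning of $\mu$.

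## 7 Conclusion and Future Work

In a directed environment, the number of certified eigenvalues can exceed the number of novel states by a power of $n$, and we have identified that power. For general transition matrices, discarding complex eigenvalues does not remove the surplus. The number of certified options is therefore not a measure of how many novel states they reach.

Our bounds leave logarithmic gaps, and they concern two-valued weights rather than graded visitation counts. We have also not determined the largest count for a random-walk matrix at a single, adversarially chosen weight.

## Appendix

### A. Bounding the Resonance Count

We first bound the dimension of a subspace on which rotation dominates dissipation. We then build such a subspace from resonances at different frequencies.

**Lemma A.1** (Rotation requires many states). Let $L=I-P$ for an irreducible chain on $m$ states, and let $\gamma>0$. If $\Im\langle Lf,f\rangle>\gamma\,\Re\langle Lf,f\rangle$ for every nonzero $f$ in a subspace $V$, then $\dim V\le8m/\gamma$.

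*Proof.* Decompose the circulation $\pi_uP_{uv}$ into simple directed cycles $c$ with weights $w_c>0$. Define
$$\mathcal E_c=\sum_{(u,v)\in c}|f_u-f_v|^2,\qquad\mathcal J_c=\Im\sum_{(u,v)\in c}(f_u-f_v)\overline{f_u},\qquad\mathcal B_c=\sum_{u\in c}|f_u|^2 .$$
Then $\langle Lf,f\rangle=\sum_cw_c(\frac12\mathcal E_c+i\mathcal J_c)$ and $|\mathcal J_c|\le\sqrt{\mathcal E_c\mathcal B_c}$. Adding a constant to $f$ does not change $\mathcal J_c$. Making $f$ vanish at one state of $c$, we get
$$|\mathcal J_c|\le\Big(\sum_{(u,v)\in c}|f_u-f_v|\Big)^2\le|c|\,\mathcal E_c.\tag{3}$$

Call $c$ *long* if $|c|>\gamma/2$. Let $\mathcal E,\mathcal J,\mathcal B$ be the weighted sums over long cycles. By (3), discarding the other cycles preserves the hypothesis. Thus $\frac\gamma2\mathcal E<\mathcal J\le\sqrt{\mathcal E\mathcal B}$ on $V\setminus\{0\}$. It follows that $\mathcal B$ is positive definite on $V$ and that $\mathcal E\le4\mathcal B/\gamma^2$ there.

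Let $u$ lie on a long cycle $c$, and put $t=\lceil\gamma/2\rceil$. Each of the $t$ consecutive states $v$ starting at $u$ satisfies $|f_u|^2\le2|f_v|^2+2(t-1)\mathcal E_c$. Averaging gives $|f_u|^2\le4\mathcal B_c/\gamma+\gamma\mathcal E_c$.

Let $d_u$ be the total weight of long cycles through $u$. Summing over these cycles,
$$d_u|f_u|^2\le(8/\gamma)\,\mathcal B(f)\qquad(f\in V).$$
For a $\mathcal B$-orthonormal basis $(f^j)$ of $V$, this implies $d_u\sum_j|f^j_u|^2\le8/\gamma$. The left side sums over $u$ to $\dim V$. ∎

*Proof of Theorem 3.2.* A grid point is counted at no more than four scales. The grid also splits into $20000$ classes, each with logarithmic spacing $200\theta$. It therefore suffices to bound $d=\sum_jp_j$, where $p_j=r(\omega_j,\theta)$ and $\omega_1<\omega_2<\cdots$ are finitely many points of one class. The first assertion is the case $U=\emptyset$ below.

*Step 1: a nearly triangular matrix.* Choose isometries $F_j:\mathbb C^{p_j}\to\mathbb C^S$ with $AF_j=i\omega_jF_j+E_j$ and $\|E_j\|\le\theta\omega_j$. Let $F$ have block columns $F_j/\sqrt{\omega_j}$, and put
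$$B=F^*AF,\qquad H=\tfrac12(B+B^*)\succeq0,\qquad Y=B-iI .$$
The diagonal blocks of $Y$ and $H$ have norm at most $\theta$. Hence $\operatorname{tr}H\le\theta d$, and by positivity every block of $H$ has norm at most $\theta$.

For $j<l$,
$$2\sqrt{\omega_j\omega_l}\,H_{lj}=i(\omega_j-\omega_l)F_l^*F_j+F_l^*E_j+E_l^*F_j .$$
Thus $\|F_l^*F_j\|\le4\theta\omega_l/(\omega_l-\omega_j)$, and
$$\|B_{lj}\|\le\sqrt{\frac{\omega_j}{\omega_l}}\big(\|F_l^*F_j\|+\theta\big)\le\frac{5\theta\sqrt{\omega_j\omega_l}}{\omega_l-\omega_j}\le\frac{5\theta}{\log(\omega_l/\omega_j)}\le\frac1{40(l-j)}.$$
The block $B_{lj}$ has $p_j$ columns. So the squared moduli of the entries of $Y$ on or below the diagonal sum to at most $d\big(\theta^2+\sum_{j\ge1}(40j)^{-2}\big)\le d/900$.

*Step 2: the upper triangle.* Let $W$ be the upper triangular matrix with real diagonal and $W+W^*=2H$. Then $Y-W$ is skew-Hermitian and agrees with $Y$ below the diagonal. Its diagonal entries are $i\Im Y_{aa}$. Its squared Frobenius norm is therefore at most $d/450$, so at most $0.04d$ of its singular values exceed $1/4$.

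Since $(I+W)^*(I+W)\succeq I+W^*W$ and $W$ is triangular,
$$\det(I+W^*W)\le|\det(I+W)|^2\le e^{2\operatorname{tr}H}\le e^{2\theta d}.$$
Hence at most $2\theta d/\log(17/16)\le0.04d$ singular values of $W$ exceed $1/4$. Finally, at most $d/4$ eigenvalues of $H$ exceed $4\theta$.

There is consequently a subspace $X\subseteq\mathbb C^d$ of dimension at least $d/2$ on which $|Yx|\le|x|/2$ and $x^*Hx\le4\theta|x|^2$. For $x\in X$, extend $f=Fx$ by zero on $T$. Then
$$\Im\langle Lf,f\rangle\ge\tfrac12|x|^2,\qquad\Re\langle Lf,f\rangle\le4\theta|x|^2.\tag{4}$$

*Step 3: removing $U$.* Let $f'$ be the restriction of $f$ to the states outside $U$. Let $L'$ be the Schur complement of $L$ on those states. It is the Laplacian of the chain watched outside $U$, which preserves the restriction of $\pi$. Block elimination gives
$$\langle Lf,f\rangle=\langle L'f',f'\rangle+\big\langle(A_{UU})^{-1}(Af)_U,(A^*f)_U\big\rangle .$$

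If $U$ is empty, the last term vanishes. Otherwise $\max_j\omega_j\le2^{2-b}\le(\theta/6\tau)^2$. The spacing gives $\sum_j\omega_j\le\theta^{-1}\max_j\omega_j$, so
$$\|Af\|^2\le4|x|^2\sum_j\omega_j\le\frac{\theta|x|^2}{9\tau^2}.$$
Since $I-A^*$ is a contraction, $\|A^*f\|^2\le2\Re\langle Af,f\rangle\le8\theta|x|^2$. The last term thus has modulus at most $\theta|x|^2$.

By (4), the map $x\mapsto f'$ is injective on $X$, and its image satisfies Lemma A.1 for $L'$ with $\gamma=1/(11\theta)$. Therefore $d/2\le88(n-|U|)\theta$. ∎

### B. Bounding the Sets of Contributing Weights

A zero $s$ of $\varphi_\mu$ makes $1-\mu$ an eigenvalue of $M(s)-s$. We bound how far these eigenvalues can move within one scale.

We use the following *elementary perturbation bound*. If two $k\times k$ matrices have entries bounded by $C_k$ and differ entrywise by at most $\delta$, then every eigenvalue of one is within $C_k\delta^{1/k}$ of an eigenvalue of the other. This follows by evaluating one characteristic polynomial at a root of the other. Positivity improves the exponent.

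**Lemma B.1** (Relative perturbation of a positive matrix). Let $X$ be a $k\times k$ matrix with entries in $(0,2]$. Suppose that $|E_{uv}|\le\varepsilon X_{uv}$, where $0<\varepsilon\le1$. Then every eigenvalue of $X+E$ is within $C_k\varepsilon^\beta$ of an eigenvalue of $X$.

*Proof.* The case $k=1$ is immediate, so let $k\ge2$. A positive diagonal similarity preserves the relative bound on $E$. We may therefore assume that all row sums of $X$ equal its Perron root $p\le2k$. Then $|E_{uv}|\le2k\varepsilon$.

Put $D=pI-X$ and $d=\operatorname{tr}D\in(0,2k^2]$. The rows of $D$ sum to zero and its off-diagonal entries are negative, so $|D_{uv}|\le d$. Its eigenvalues include $0$ and one of modulus at least $d/k$.

Let $z$ be an eigenvalue of $D-E$, at distance $\Delta$ from the spectrum of $D$. If $d\le\varepsilon$, then $\Delta\le|z|\le C_k\varepsilon$. Otherwise $|z|\le C_kd$. Some eigenvalue of $D$ is at distance at least $d/(2k)$ from $z$, so
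$$\Delta^{k-1}\frac d{2k}\le|\det(z-D)|=|\det(z-D)-\det(z-D+E)|\le C_k\varepsilon d^{k-1}.$$
Hence $\Delta\le C_k\varepsilon^{1/(k-1)}\le C_k\varepsilon^\beta$. ∎

*Proof of Lemma 4.2.* Let $a_j$ be the eigenvalues of $A$. By (3), $|\Im a_j|\le2n\Re a_j$, so $\Re a_j\ge|a_j|/(3n)$.

*Step 1: continuation across the axis.* The function $M_{uv}(s)\prod_j(s+a_j)/(s-\overline{a_j})$ is holomorphic and bounded in the left half-plane. Its modulus on the imaginary axis is at most $1$. By the maximum principle, for $\Re s\le0$,
$$|M_{uv}(s)|^2\le\prod_j\left|\frac{s-\overline{a_j}}{s+a_j}\right|^2=\prod_j\left(1+\frac{4|\Re s|\,\Re a_j}{|s+a_j|^2}\right).\tag{5}$$

Suppose also that $|\Re s|\le|s|/(12n^2)$. If $|a_j|\ge|s|/2$, then $\Re a_j\ge|s|/(6n)$ and $|s+a_j|\ge\Re a_j/2$. If $|a_j|<|s|/2$, then $|s+a_j|\ge|s|/2$. In both cases the factor in (5) is at most $1+8/n$, so $|M_{uv}(s)|\le e^4$. Cauchy's estimate now gives
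$$|M_{uv}'(s)|\le Cn^2/|s|\qquad(\Re s\ge0,\ s\ne0).\tag{6}$$

*Step 2: scales far from every pole.* Put $\Lambda=n^{8k}$. Let $\mathcal A$ consist of the $\ell\ge0$ such that $\Lambda^{-1}\le2^\ell|a|\le\Lambda$ for some $a\in\{1,a_1,\dots,a_{n-k}\}$. Then $|\mathcal A|\le C_knh$, and the other scales form at most $n+1$ runs of consecutive integers.

Consider a run, covering $\rho_1<|s|\le\rho_2$, where possibly $\rho_1=0$. We have $\rho_2\le2/\Lambda$, and no $|a_j|$ lies in $[\rho_1/\Lambda,\Lambda\rho_2/2]$. On the larger region
$$2n\rho_1/\Lambda\le|s|\le\Lambda\rho_2/(4n),$$
each ratio $|s-\overline{a_j}|/|s+a_j|$ is at most $(2n+1)/(2n-1)$. By (5), $M_{uv}$ is holomorphic and bounded by $C$ there.

Cauchy's estimates for the Laurent coefficients show that, throughout the run, $M(s)-s$ is entrywise within $Cn/\Lambda$ of one fixed bounded matrix. By the elementary perturbation bound, the run contributes only for $\mu$ in a set of measure at most $C_k(n/\Lambda)^{1/k}\le C_kn^{-7}$. Since $N(\mu)\le n$, assertion 1 follows.

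*Step 3: the other scales.* Put $\delta=n^{-k}$ and $\Phi_{uv}(t)=\delta+\sigma_{uv}([0,t])$. Each $\Phi_{uv}$ is nondecreasing, with values in $[\delta,2]$. For $\ell\in\mathcal A$, let $t_1=2^\ell/\Lambda$ and $t_2=2^\ell\Lambda$. Set $\varepsilon_\ell=1$ if $2^\ell\le\Lambda$, and otherwise set
$$\varepsilon_\ell=\min\Big\{1,\ \frac1n+\sum_{u,v}\log\frac{\Phi_{uv}(t_2)}{\Phi_{uv}(t_1)}\Big\}.$$
Each $t>0$ lies in at most $C_kh$ of the intervals $(t_1,t_2]$. The total increase of each $\log\Phi_{uv}$ is at most $C_kh$. Hence $\sum_{\mathcal A}\varepsilon_\ell\le C_kh^2$.

Assertion 2 is trivial when $\varepsilon_\ell$ exceeds a small constant depending on $k$, so assume that it does not. Let $s$ be at scale $\ell$, and put $s'=s+\Lambda^{-1/2}|s|$. By (6), $|M_{uv}(s)-M_{uv}(s')|\le Cn^2\Lambda^{-1/2}$. Splitting the Laplace integral at $t_1$ and $t_2$ gives
$$|M_{uv}(s')-\sigma_{uv}([0,t_1])|\le\frac4\Lambda+\sigma_{uv}((t_1,t_2])+e^{-\sqrt\Lambda}.$$
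Also $|s|\le2/\Lambda$ and $n^2\Lambda^{-1/2}\le\delta/n$. Therefore $M(s)-s+\delta\mathbf 1\mathbf 1^\top=\Phi(t_1)+E$, where
$$|E_{uv}|\le\Phi_{uv}(t_2)-\Phi_{uv}(t_1)+C\delta/n\le C\varepsilon_\ell\,\Phi_{uv}(t_1).$$

By the elementary perturbation bound and Lemma B.1, every eigenvalue of $M(s)-s$ is within $C_k(\delta^{1/k}+\varepsilon_\ell^\beta)\le C_k\varepsilon_\ell^\beta$ of the spectrum of $\Phi(t_1)$. That spectrum has at most $k$ points and does not depend on $s$. A zero at scale $\ell$ thus confines $\mu$ to $k$ intervals of length $C_k\varepsilon_\ell^\beta$, which proves assertion 2. ∎
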